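\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}

\title{Classical and Quantum Hitting Times for Energy Conserving Descent via Explicit Test Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two hitting time theorems of Sun, Wang, Hayden and Blanchet for Energy Conserving Descent on a one-dimensional double well. For the stochastic dynamics (sECD), the exact formula follows by stopping two explicit martingales. For the quantum dynamics (qECD), we pair the state with one compactly supported wave packet that travels from the local minimum to the detection window and is erased there. Unitarity and the Cauchy--Schwarz inequality then give the bound, with no analysis of the spectrum or the propagator. The quantum proof needs only a $C^1$ potential, applies to every self-adjoint realization of the Hamiltonian, and works for every $\hbar$ once the initial state and the window are narrow enough.
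\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\small
\caption{The two main theorems of \citet{swhb} and the ingredients of each proof.}
\label{tab:main}
\begin{tabular}{p{0.19\linewidth}p{0.42\linewidth}p{0.29\linewidth}}
\toprule
 & \textbf{Original proof} & \textbf{Proof given here}\\
\midrule
\textbf{Classical}\newline (Theorem~\ref{thm:classical})
& Four-state chain, crossing probability, Poisson problems on an interval and a half-line, semi-Markov first-step analysis
& Two explicit martingales\\
\midrule
\textbf{Quantum}\newline (Theorem~\ref{thm:quantum})
& Discrete spectrum, WKB eigenstates, Weyl's law, Poisson summation, stationary phase, complex saddle point
& One explicit wave packet, unitarity, Cauchy--Schwarz\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Background}

\emph{Energy Conserving Descent} (ECD) minimizes an objective $F$ by following a frictionless Hamiltonian flow \citep{ds,dgs}. Given a guess $F_0$ for $\min F$, the particle has mass inversely proportional to $V=F-F_0$, so it lingers where $F$ is close to $F_0$.

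\citet{swhb} introduced a stochastic version (sECD) and a quantum version (qECD) of this flow. They studied the passage from the local to the global minimum of a one-dimensional double well when $F_0<\min F$. Their main results are an exact formula for the sECD hitting time and an upper bound for the qECD hitting time. Both avoid the exponential cost that a tall barrier imposes on stochastic gradient descent \citep{sgd} and on the quantum tunneling walk \citep{qtw}.

Most of the difficulty lies in the quantum theorem, for which we know of no proof besides the original. That proof derives an asymptotic formula for the propagator from an eigenfunction expansion. Along the way it uses $V''$ and the values of $V$ at complex points, although the theorem assumes only $V\in C^1$.

Our contribution is a direct proof of each theorem (Table~\ref{tab:main}). The main observation is that a lower bound on the detection probability requires no approximation of the quantum state. It suffices to follow the overlap of the state with a function that we are free to design.

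\subsection{Main Results and Organization}

Section~\ref{sec:prelim} defines the dynamics and lists the assumptions. Sections~\ref{sec:classical} and~\ref{sec:quantum} treat the two theorems.
\begin{itemize}
\item Theorem~\ref{thm:classical} is the formula of \citet[Theorem~3.2]{swhb}. We regard its right side as a function of the starting point and apply the generator to it.
\item Theorem~\ref{thm:quantum} gives the bound of \citet[Theorem~4.1]{swhb}, with an absolute constant and without the $O(\hbar)$ term. We prove it at an explicit evolution time, of the same order as the one used there. Remark~\ref{rem:inf} explains why the time should be specified.
\end{itemize}
Section~\ref{sec:case} recovers the scalings for the quartic well, and Section~\ref{sec:future} lists two questions. The appendices hold the proofs, which use no result of \citet{swhb}. We neither need nor reprove the intermediate asymptotic formulas of that paper, and we do not optimize the absolute constant.

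The individual tools are well established. The sECD process is a run-and-tumble particle with variable speed and flip rate. \citet{adp} computed the mean passage time of such a particle on an interval with a reflecting end, and backward equations are a standard approach to these problems \citep[see][]{gms}. Our classical proof is a verification argument of that kind.

On the quantum side, the closest precedent is the testing by wave packets of \citet{it}. Our profile is the comparison dynamics of \citet{yafaev}, for which see also \citet{is}, and we integrate its error as in the method of \citet{cook}. Erasing the packet in the window is an instance of the duality between control and observation \citep{dr}, with a control made by cutting off a free solution in the spirit of \citet{lt}. Smoothing a rough coefficient at the scale of the wavelength goes back to \citet{cds}. For general observability results with rough coefficients and a fixed observation region, see \citet{bdla,bdlb}. Here the region shrinks, and its effect on the constant must be tracked.

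\section{Preliminaries}\label{sec:prelim}

Both models are those of \citet{swhb}. The potential $V$ is positive, with its local minimum at $-a$ and its global minimum at $a>0$.

\subsection{One-Dimensional Stochastic ECD (sECD)}

\begin{definition}
Fix an energy $E>0$ and a rate $\lambda_c>0$, and put $p(\theta)\coloneqq\sqrt{E/V(\theta)}$. The direction $u_s\in\{\pm1\}$ is right-continuous in the intrinsic time $s$ and changes sign at the points of a Poisson process of rate $\lambda_c$. The position $\Theta_s$ and the real time $t(s)$ satisfy
\begin{equation}
\frac{d\Theta_s}{ds}=u_s\,p(\Theta_s),\qquad \Theta_0=-a,\qquad t(s)=\frac12\int_0^s p(\Theta_{s'})^2\,ds'.
\end{equation}
The \emph{hitting time} is $T_{\mathrm{hit}}\coloneqq t(S)$, where $S\coloneqq\inf\{s>0:\Theta_s=a\}$.
\end{definition}

\subsection{Quantum ECD (qECD)}

Let $A$ be any self-adjoint operator on $L^2(\R)$ that acts on $C_c^\infty(\R)$ as $-\partial_\theta V\partial_\theta$. The Friedrichs extension used by \citet{swhb} is one example.

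\begin{definition}
The qECD Hamiltonian is $H\coloneqq\hbar^2A$. For a width $\sigma>0$, the state at time $t$ is
\begin{equation}
\psi(t)\coloneqq e^{-itH/\hbar}\psi_0,\qquad
\psi_0(\theta)\coloneqq(2\pi\sigma^2)^{-1/4}e^{-(\theta+a)^2/(4\sigma^2)}.
\end{equation}
\end{definition}

A trial measures the position at a uniformly random time in $[0,\tau]$. It succeeds if the outcome lies in the window $W\coloneqq[a-\sigma,a+\sigma]$. Independent trials, each charged time $\tau$, are run until one succeeds.

\begin{definition}
The \emph{expected hitting time with horizon $\tau$} is
\begin{equation}\label{eq:Tq}
T_q(\tau)\coloneqq\frac{\tau}{\overline{p_\sigma}(\tau)},\qquad\text{where}\quad
\overline{p_\sigma}(\tau)\coloneqq\frac1\tau\int_0^\tau p_\sigma(t)\,dt,\quad
p_\sigma(t)\coloneqq\int_W|\psi(\theta,t)|^2\,d\theta.
\end{equation}
\end{definition}

\begin{remark}\label{rem:inf}
\citet{swhb} state their bound for $\inf_{\tau>0}T_q(\tau)$. Read literally, this infimum is zero: $p_\sigma$ is continuous and the Gaussian tail makes $p_\sigma(0)>0$, so $T_q(\tau)\to0$ as $\tau\to0$. The substance of their theorem is the bound at the horizon chosen in its proof, which is the travel time between the wells. We prove the theorem in this stronger form.
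\end{remark}

\subsection{Assumptions and Notations}\label{subsec:assumptions}

Write $V_0\coloneqq V(a)$ and $V_1\coloneqq V(-a)$. We use two assumptions.
\begin{itemize}
\item[(A1)] $V\in C^1(\R)$ and $V\ge V_0>0$ everywhere.
\item[(A2)] $\int_{-\infty}^{-a}V(\theta)^{-1/2}\,d\theta<\infty$.
\end{itemize}
Every double well admitted by \citet[Section~2.4]{swhb} satisfies both. We also allow $V_1=V_0$ and any number of wells.

The norm and inner product are those of $L^2(\R,d\theta)$, and the inner product is linear in its second argument. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $C$ may change from line to line. The symbols $o(\cdot)$ and $O(\cdot)$ in the proofs refer to $\sigma\to0$ with $V$ fixed. ``Small $\sigma$'' means below a threshold that depends only on $V$ and $a$.

\section{Analyzing Stochastic ECD}\label{sec:classical}

\subsection{Setup and Main Result}

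Let $\ell(\theta)\coloneqq\int_\theta^a d\xi/p(\xi)$ be the intrinsic time needed to reach $a$ from $\theta$ without a flip, and let $L\coloneqq\ell(-a)$.

\begin{theorem}[Classical Hitting Time]\label{thm:classical}
Under \textup{(A1)} and \textup{(A2)}, for either initial direction $u_0$,
\begin{equation}\label{eq:classical}
\E[T_{\mathrm{hit}}]=\frac12\int_{-a}^a p(\theta)\,d\theta
+\lambda_c\int_{-a}^a\ell(\theta)p(\theta)\,d\theta
+\bigl(\lambda_cL+\ind{u_0=-1}\bigr)\int_{-\infty}^{-a}p(\theta)\,d\theta.
\end{equation}
\end{theorem}

For even $V$ we have $\ell(\theta)+\ell(-\theta)=L$, which evaluates the middle integral.

\begin{corollary}\label{cor:symmetric}
If $V$ is also even, then $\E[T_{\mathrm{hit}}]=(1+\lambda_cL)\int_0^ap+(\lambda_cL+\ind{u_0=-1})\int_a^\infty p$.
\end{corollary}

\subsection{Two Martingales}

Let $Z_s\coloneqq(\Theta_s,u_s)$. Replacing the starting point $-a$ by $\theta$ in \eqref{eq:classical} suggests the functions
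\begin{equation}\label{eq:NG}
\begin{aligned}
N(\theta,u)&\coloneqq\lambda_c\ell(\theta)+\frac{1-u}{2},\\
G(\theta,u)&\coloneqq\int_\theta^a\Bigl(\frac12+\lambda_c\ell(\xi)\Bigr)p(\xi)\,d\xi+N(\theta,u)\int_{-\infty}^\theta p(\xi)\,d\xi.
\end{aligned}
\end{equation}
The theorem says that $\E[T_{\mathrm{hit}}]=G(Z_0)$.

\begin{lemma}\label{lem:martingales}
The processes $N(Z_s)$ and $G(Z_s)+t(s)$ are martingales.
\end{lemma}

Stopping the second martingale at $S$ gives the formula. The first shows that $S$ is finite and justifies the stopping. Appendix~\ref{app:classical} carries this out.

\section{Analyzing Quantum ECD}\label{sec:quantum}

\subsection{Setup and Main Result}

The Liouville coordinate and the distance between the wells are
\begin{equation}
y(\theta)\coloneqq\int_{-a}^\theta\frac{d\xi}{\sqrt{V(\xi)}},\qquad I\coloneqq y(a).
\end{equation}

\begin{theorem}[Quantum Hitting Time]\label{thm:quantum}
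There is an absolute constant $c$ with the following property. For each $V$ satisfying \textup{(A1)} there is $\sigma_0>0$ such that, for all $0<\sigma\le\sigma_0$ and all $\hbar>0$,
\begin{equation}\label{eq:quantum}
T_q(\tau_*)\le c\,\frac{I^2}{\hbar}\sqrt{\frac{V_0}{V_1}},\qquad\text{where}\quad \tau_*\coloneqq\frac{3\sigma I}{\hbar\sqrt{V_1}}.
\end{equation}
\end{theorem}

If $\sigma=O(\sqrt\hbar)$ and $\hbar\to0$, then eventually $\sigma\le\sigma_0$, so \citet[Theorem~4.1]{swhb} follows. For $\sigma=\alpha\sqrt\hbar$ we get $\tau_*=3\alpha I/\sqrt{\hbar V_1}$, which is their horizon up to a numerical factor.

Since $\psi(t)=e^{-i\hbar tA}\psi_0$, changing $\hbar$ only changes the unit of time. We therefore take $\hbar=1$ in the proof.

\subsection{A Duality Inequality}

Write $D\coloneqq i\partial_t+\partial_\theta V\partial_\theta$. The overlap of $\psi$ with a test function $\varphi$ changes only through $D\varphi$. Suppose that the overlap starts away from zero and ends at zero, and that $D\varphi$ is small outside $W$. Then $\psi$ must have visited $W$.

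\begin{lemma}\label{lem:duality}
Let $\varphi\in C^2(\R\times[0,\tau])$ have compact support, with $\varphi(\cdot,\tau)=0$. Suppose that $D\varphi=R+B$, where $R$ and $B$ are continuous and $B$ vanishes for $\theta\notin W$. Then
\begin{equation}
|\langle\psi_0,\varphi(0)\rangle|\le\int_0^\tau\|R(t)\|\,dt
+\Bigl(\int_0^\tau\|B(t)\|^2\,dt\Bigr)^{1/2}\Bigl(\int_0^\tau p_\sigma(t)\,dt\Bigr)^{1/2}.
\end{equation}
\end{lemma}

\subsection{The Wave Packet}

Fix once and for all a smooth $\rho:\R\to[0,1]$ supported in $[\frac12,\frac32]$ with $\rho(1)=1$. Our profile is the free Schr\"odinger kernel restricted to these velocities:
\begin{equation}
f(z,r)\coloneqq r^{-1/2}e^{iz^2/(4r)}\rho(z/r),\qquad z\in\R,\ r\ge1.
\end{equation}

\begin{lemma}\label{lem:profile}
There are absolute constants $C_0$ and $M\ge1$ such that
\begin{gather}
\max\bigl\{|f|,\ |f_z|,\ r^2|if_r+f_{zz}|\bigr\}\le C_0\,r^{-1/2}\,\ind{r/2\le z\le3r/2},\label{eq:profile}\\
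\gamma\coloneqq(2\pi)^{-1/4}\Bigl|\int_\R e^{-x^2/4}f(M+x,M)\,dx\Bigr|>\frac{C_0}{M}.\label{eq:gap}
\end{gather}
\end{lemma}

We will start the profile at $r=M$. Its overlap with the Gaussian is then of order $M^{-1/2}$, while the error accumulated over all later times is only of order $M^{-1}$. This is the meaning of \eqref{eq:gap}.

To move the profile onto the landscape, let $\eps\coloneqq\sigma/\sqrt{V_1}$, the width of $\psi_0$ in the coordinate $y$. Then $\tau_*=3\eps I$. Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$, and set
\begin{equation}
z\coloneqq M+\frac{y(\theta)}{\eps},\qquad r\coloneqq M+\frac{t}{\eps^2},\qquad
g(\theta)\coloneqq\frac1\sigma\int_\theta^{\theta+\sigma}V(\xi)^{-1/4}\,d\xi,\qquad
\chi(\theta)\coloneqq\chi_0\Bigl(\frac{\theta-a}{\sigma}\Bigr).
\end{equation}
Here $g$ is the usual amplitude $V^{-1/4}$, averaged to make it $C^2$. The packet and the test function are
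\begin{equation}
w(\theta,t)\coloneqq\eps^{-1/2}g(\theta)f(z,r),\qquad\varphi\coloneqq\chi w.
\end{equation}
Both are $C^2$, because $y$ and $g$ are. By the product rule,
\begin{equation}\label{eq:split}
D\varphi=R+B,\qquad R\coloneqq\chi\,Dw,\qquad B\coloneqq2V\chi'w_\theta+(V\chi')'w,
\end{equation}
and $B$ vanishes outside the window.

\begin{lemma}\label{lem:packet}
For small $\sigma$, the following hold.
\begin{itemize}
\item[\textup{(a)}] $\varphi(\cdot,t)$ is supported in $[-2a,2a]$ for all $t\ge0$, and $\varphi(\cdot,\tau_*)=0$.
\item[\textup{(b)}] $|\langle\psi_0,\varphi(0)\rangle|=\gamma+o(1)$.
\item[\textup{(c)}] $\int_0^{\tau_*}\|R(t)\|\,dt\le C_0/M+o(1)$.
\item[\textup{(d)}] $\int_0^{\tau_*}\|B(t)\|^2\,dt\le C_1\sqrt{V_0V_1}/\sigma^2$.
\end{itemize}
\end{lemma}

By (a), the test function never enters the tails of $V$. This is why waves reflected from infinity need no analysis. Appendix~\ref{app:quantum} proves the three lemmas.

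\subsection{Hitting Time}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
Let $\kappa\coloneqq\frac12(\gamma-C_0/M)$, a positive absolute constant by \eqref{eq:gap}. For small $\sigma$, Lemmas~\ref{lem:duality} and~\ref{lem:packet} give
\[
\kappa^2\le\frac{C_1\sqrt{V_0V_1}}{\sigma^2}\int_0^{\tau_*}p_\sigma(t)\,dt.
\]
Therefore
\[
T_q(\tau_*)=\frac{\tau_*^2}{\int_0^{\tau_*}p_\sigma(t)\,dt}
\le\frac{9\sigma^2I^2}{V_1}\cdot\frac{C_1\sqrt{V_0V_1}}{\kappa^2\sigma^2}
=\frac{9C_1}{\kappa^2}\,I^2\sqrt{\frac{V_0}{V_1}}.\qedhere
\]
\end{proof}

\section{Case Study Comparison}\label{sec:case}

The example of \citet{swhb} is the quartic well
\begin{equation}\label{eq:quartic}
V(\theta)=\frac{\omega^2}{8a^2}(\theta^2-a^2)^2+V_0,
\end{equation}
whose barrier has height $\beta\coloneqq a^2\omega^2/8$. Their rescaled Hamiltonian $\lambda_q^{-2}A$ is $H$ at $\hbar=1/\lambda_q$, a value that Theorem~\ref{thm:quantum} permits. (If it is evolved by $e^{-itH}$ rather than $e^{-itH/\hbar}$, replace $\lambda_q$ by $\lambda_q^2$ below.) For each $V$, choose $\sigma\le\sigma_0$ and write $T_c\coloneqq\E[T_{\mathrm{hit}}]$ and $T_q\coloneqq T_q(\tau_*)$. The symbols $\lesssim$ and $\asymp$ hide constant factors.

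\begin{corollary}\label{cor:case}
Let $V$ be given by \eqref{eq:quartic}, and let $\Lambda\coloneqq\log(2+\beta/V_0)$. If $V_0\lesssim\beta$, then
\[
T_c\asymp\Bigl(\lambda_ca^2+\frac{\sqrt E}{\omega}\Bigr)\Lambda,\qquad T_q\lesssim\frac{\lambda_q\Lambda^2}{\omega^2}.
\]
If $V_0\gtrsim\beta$, then
\[
T_c\asymp\frac{\lambda_ca^{3/2}V_0^{1/4}}{\sqrt\omega}+a\sqrt{\frac{E}{V_0}}+\ind{u_0=-1}\sqrt{\frac{aE}{\omega}}\,V_0^{-1/4},\qquad
T_q\lesssim\frac{\lambda_qa^2}{V_0}.
\]
\end{corollary}

These are the ECD scalings of \citet[Table~1]{swhb}. In both cases $T_c/T_q\gtrsim(\lambda_c/\lambda_q)\beta/\Lambda$, for every $E$ and $u_0$.

\section{Future Directions}\label{sec:future}

\paragraph{Lower Bounds.}
\citet{swhb} expect \eqref{eq:quantum} to be sharp up to a constant. By Remark~\ref{rem:inf}, such a statement must exclude very short horizons or charge for state preparation. Our argument does not address it.

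\paragraph{Higher Dimensions.}
Lemma~\ref{lem:duality} holds in $\R^d$ with the same proof, and it requires a test function only near one path between the wells. A packet following a geodesic of the metric $V^{-1}|d\theta|^2$ might therefore yield a bound without a global Liouville coordinate.

\begin{thebibliography}{99}
\small

\bibitem[Angelani et al.(2014)]{adp}
L.~Angelani, R.~Di Leonardo, and M.~Paoluzzi. First-passage time of run-and-tumble particles. \emph{Eur. Phys. J. E}, 37:59, 2014. arXiv:1506.08046.

\bibitem[Burq et al.(2023a)]{bdla}
N.~Burq, B.~Dehman, and J.~Le Rousseau. Measure propagation along a $\mathcal C^0$-vector field and wave controllability on a rough compact manifold. arXiv:2306.01023, 2023.

\bibitem[Burq et al.(2023b)]{bdlb}
N.~Burq, B.~Dehman, and J.~Le Rousseau. Semi-classical observation suffices for observability: wave and Schr\"odinger equations. arXiv:2306.00536, 2023.

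\bibitem[Colombini et al.(1979)]{cds}
F.~Colombini, E.~De Giorgi, and S.~Spagnolo. Sur les \'equations hyperboliques avec des coefficients qui ne d\'ependent que du temps. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 6:511--559, 1979.

\bibitem[Cook(1957)]{cook}
J.~M. Cook. Convergence to the M{\o}ller wave-matrix. \emph{J. Math. and Phys.}, 36:82--87, 1957.

\bibitem[De Luca and Silverstein(2022)]{ds}
G.~B. De Luca and E.~Silverstein. Born-Infeld (BI) for AI: Energy-Conserving Descent (ECD) for optimization. In \emph{ICML}, 2022.

\bibitem[De Luca et al.(2023)]{dgs}
G.~B. De Luca, A.~Gatti, and E.~Silverstein. Improving Energy Conserving Descent for machine learning: theory and practice. arXiv:2306.00352, 2023.

\bibitem[Dolecki and Russell(1977)]{dr}
S.~Dolecki and D.~L. Russell. A general theory of observation and control. \emph{SIAM J. Control Optim.}, 15:185--220, 1977.

\bibitem[Gu\'eneau et al.(2024)]{gms}
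M.~Gu\'eneau, S.~N. Majumdar, and G.~Schehr. Run-and-tumble particle in one-dimensional potentials: mean first-passage time and applications. arXiv:2409.16951, 2024.

\bibitem[Ifrim and Tataru(2015)]{it}
M.~Ifrim and D.~Tataru. Global bounds for the cubic nonlinear Schr\"odinger equation (NLS) in one space dimension. \emph{Nonlinearity}, 28:2661--2675, 2015. arXiv:1404.7581.

\bibitem[Ito and Skibsted(2019)]{is}
K.~Ito and E.~Skibsted. Time-dependent scattering theory on manifolds. arXiv:1905.02942, 2019.

\bibitem[Littman and Taylor(1992)]{lt}
W.~Littman and S.~Taylor. Smoothing evolution equations and boundary control theory. \emph{J. Anal. Math.}, 59:117--131, 1992.

\bibitem[Liu et al.(2023)]{qtw}
Y.~Liu, W.~J. Su, and T.~Li. On quantum speedups for nonconvex optimization via quantum tunneling walks. \emph{Quantum}, 7:1030, 2023.

\bibitem[Shi et al.(2023)]{sgd}
B.~Shi, W.~J. Su, and M.~I. Jordan. On learning rates and Schr\"odinger operators. \emph{J. Mach. Learn. Res.}, 24, 2023.

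\bibitem[Sun et al.(2026)]{swhb}
Y.~Sun, H.~Wang, P.~Hayden, and J.~Blanchet. Classical and quantum speedups for non-convex optimization via Energy Conserving Descent. arXiv:2604.13022, 2026.

\bibitem[Yafaev(1980)]{yafaev}
D.~R. Yafaev. Wave operators for the Schr\"odinger equation. \emph{Theoret. and Math. Phys.}, 45:992--998, 1980.

\end{thebibliography}

\appendix

\section{Proofs of Results in Section~\ref{sec:classical}}\label{app:classical}

\begin{proof}[Proof of Lemma~\ref{lem:martingales}]
For a function $k(\theta,u)$ that is $C^1$ in $\theta$, let
\[
\cL k(\theta,u)\coloneqq u\,p(\theta)\,\partial_\theta k(\theta,u)+\lambda_c\bigl(k(\theta,-u)-k(\theta,u)\bigr).
\]
Then $k(Z_s)-k(Z_0)-\int_0^s\cL k(Z_{s'})\,ds'$ is the integral of $k(\Theta_{s'},-u_{s'-})-k(\Theta_{s'},u_{s'-})$ against the compensated Poisson process. Since $p$ is bounded, this predictable integrand is bounded on bounded time intervals, so the integral is a martingale (Dynkin's formula). Using $\ell'=-1/p$, we find
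\[
\cL N=-\lambda_cu+\lambda_cu=0,\qquad
\cL G=u\,p^2\Bigl(N-\frac12-\lambda_c\ell\Bigr)+(\cL N)\int_{-\infty}^\theta p=-\frac{p^2}{2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
The martingale $N(Z_{s\wedge S})$ is nonnegative, so it converges almost surely. It jumps by $\pm1$ at every flip before $S$, hence $S<\infty$ almost surely. The waiting times between flips have densities, so almost surely no flip occurs at the point $a$. Thus $Z_S=(a,1)$, where $G$ vanishes. Stopping the second martingale at $s\wedge S$ gives
\begin{equation}\label{eq:stopped}
G(Z_0)=\E[t(s\wedge S)]+\E[G(Z_s);\,S>s].
\end{equation}
As $s\to\infty$, the first term increases to $\E[T_{\mathrm{hit}}]$. For the second, since $\ell$ is decreasing, \eqref{eq:NG} gives
\[
0\le G(\theta,u)\le\int_{-\infty}^a\min\bigl\{1+N(\theta,u),\ 1+\lambda_c\ell(\xi)\bigr\}\,p(\xi)\,d\xi\qquad(\theta\le a).
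\]
Also $\E[N(Z_s);\,S>s]\le N(Z_0)$. Therefore
\[
\E[G(Z_s);\,S>s]\le\int_{-\infty}^a\min\bigl\{1+N(Z_0),\ (1+\lambda_c\ell(\xi))\,\PP(S>s)\bigr\}\,p(\xi)\,d\xi,
\]
which tends to $0$ by (A2) and dominated convergence. So \eqref{eq:stopped} yields $\E[T_{\mathrm{hit}}]=G(Z_0)$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:quantum}}\label{app:quantum}

\begin{proof}[Proof of Lemma~\ref{lem:duality}]
Since $A$ is closed and $V\in C^1$, mollification shows that $C_c^2(\R)$ lies in the domain of $A$ and that $A$ acts there as $-\partial_\theta V\partial_\theta$. Hence $\frac{d}{dt}\bigl(e^{itA}\varphi(t)\bigr)=-ie^{itA}D\varphi(t)$ in $L^2$. Integrate over $[0,\tau]$ and pair with $\psi_0$ to obtain
\[
\langle\psi_0,\varphi(0)\rangle=i\int_0^\tau\langle\psi(t),R(t)+B(t)\rangle\,dt.
\]
As $\|\psi(t)\|=1$, the integrand has modulus at most $\|R(t)\|+p_\sigma(t)^{1/2}\|B(t)\|$. Now apply Cauchy--Schwarz in $t$.
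\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Differentiation gives
\[
f_z=r^{-1/2}e^{iz^2/(4r)}\Bigl(\frac{iz}{2r}\rho(z/r)+\frac1r\rho'(z/r)\Bigr),\qquad
if_r+f_{zz}=r^{-5/2}e^{iz^2/(4r)}\rho''(z/r).
\]
So \eqref{eq:profile} holds with $C_0=1+\sup|\rho'|+\sup|\rho''|$. By dominated convergence, as $M\to\infty$,
\[
(2\pi)^{1/4}\sqrt M\,\gamma=\Bigl|\int_\R e^{-x^2/4+ix/2+ix^2/(4M)}\rho\Bigl(1+\frac xM\Bigr)dx\Bigr|
\longrightarrow\Bigl|\int_\R e^{-x^2/4+ix/2}\,dx\Bigr|=2\sqrt\pi\,e^{-1/4}.
\]
Thus $M\gamma\to\infty$, and \eqref{eq:gap} holds for a large absolute constant $M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:packet}]
We first record two facts. The function $v\coloneqq V^{-1/4}$ is $C^1$, and $\sigma g''(\theta)=v'(\theta+\sigma)-v'(\theta)$. By uniform continuity,
\begin{equation}\label{eq:g}
g=v+o(1),\qquad g'=v'+o(1),\qquad g''=o(1/\eps)\qquad\text{uniformly on }[-2a,2a].
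\end{equation}
Next, define the envelope $m(\theta,t)\coloneqq(\eps r)^{-1/2}v(\theta)\,\ind{r/2\le z\le3r/2}$. From \eqref{eq:profile} and $dz=v^2\,d\theta/\eps$,
\begin{equation}\label{eq:m}
\eps^{-1/2}v\,\max\bigl\{|f|,\ |f_z|,\ r^2|if_r+f_{zz}|\bigr\}\le C_0m,\qquad
\|m(t)\|^2\le\int_{r/2}^{3r/2}\frac{dz}{r}=1.
\end{equation}

\emph{(a) Support.} Where $\varphi\neq0$ we have $\theta\le a+\sigma$ and $z\ge r/2$, that is,
\[
\frac{t}{2\eps}-\frac{M\eps}{2}\le y(\theta)\le y(a+\sigma)=I+o(1).
\]
For small $\sigma$ this forces $|\theta|\le2a$. At $t=\tau_*$ the left side is $3I/2-o(1)$, so no $\theta$ qualifies.

\emph{(b) Overlap.} The substitution $\theta=-a+\sigma x$ gives
\[
\langle\psi_0,\varphi(0)\rangle=(2\pi)^{-1/4}\int_\R e^{-x^2/4}\,V_1^{1/4}(\chi g)(-a+\sigma x)\,
f\Bigl(M+\frac{y(-a+\sigma x)}{\eps},M\Bigr)dx.
\]
For each $x$ we have $V_1^{1/4}(\chi g)(-a+\sigma x)\to1$ and $y(-a+\sigma x)/\eps\to x$. Since $|f|\le1$ and $0\le\chi g\le V_0^{-1/4}$, dominated convergence gives (b).

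\emph{(c) Error along the path.} By the chain rule,
\[
Dw=\eps^{-1/2}\Bigl[\frac{g}{\eps^2}(if_r+f_{zz})+\frac{b}{\eps}f_z+(Vg')'f\Bigr],\qquad
b\coloneqq2\sqrt V\,g'+(\sqrt V)'g.
\]
Differentiating $\sqrt V\,v^2=1$ shows that $2\sqrt V\,v'+(\sqrt V)'v=0$. So \eqref{eq:g} gives $b=o(1)$ and $(Vg')'=o(1/\eps)$ uniformly on $[-2a,2a]$. The argument for (a) shows that this interval contains the support of $R(t)$. By \eqref{eq:m}, uniformly in $t\ge0$,
\[
\|R(t)\|\le\frac{C_0+o(1)}{\eps^2r^2}+o(1/\eps).
\]
Now (c) follows from $\int_0^\infty\eps^{-2}r^{-2}\,dt=1/M$ and $\tau_*=3\eps I$.

\emph{(d) The window term.} Let $\theta\in W$. For small $\sigma$ we have $V_0\le V\le2V_0$ and $\sigma|V'|\le V_0$ there, so
\[
|V\chi'|\le\frac{CV_0}{\sigma},\qquad|(V\chi')'|\le\frac{CV_0}{\sigma^2}.
\]
Also $w_\theta=\eps^{-1/2}\bigl(g'f+gf_z/(\eps\sqrt V)\bigr)$ with $g'=O(1)$. Hence \eqref{eq:g} and \eqref{eq:m} give, for small $\sigma$,
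\[
|w|\le2C_0m,\qquad|w_\theta|\le\frac{2C_0m}{\eps\sqrt{V_0}}=\frac{2C_0m}{\sigma}\sqrt{\frac{V_1}{V_0}}.
\]
As $V_0\le V_1$, \eqref{eq:split} yields $|B|\le C\sqrt{V_0V_1}\,m/\sigma^2$. Finally, $y\ge3I/4$ on $W$ for small $\sigma$. At points of $W$ where $m\ne0$ we thus have $\eps r\ge\frac23\eps z\ge\frac23y\ge I/2$, and so $m^2\le2/(I\sqrt{V_0})$. Therefore
\[
\int_0^{\tau_*}\|B(t)\|^2\,dt\le\frac{3\sigma I}{\sqrt{V_1}}\cdot2\sigma\cdot\frac{CV_0V_1}{\sigma^4}\cdot\frac{2}{I\sqrt{V_0}}
=\frac{12C\sqrt{V_0V_1}}{\sigma^2}.\qedhere
\]
\end{proof}

\section{Case Study Computations in Section~\ref{sec:case}}

\begin{proof}[Proof of Corollary~\ref{cor:case}]
Put $\delta\coloneqq V_0/\beta$, so that $\sqrt{V(ax)}\asymp a\omega\,(\sqrt\delta+|1-x^2|)$. Then
\[
L\asymp\frac{a^2\omega}{\sqrt E}(1+\sqrt\delta),\qquad
\int_0^ap\asymp\frac{\sqrt E}{\omega}J_1,\qquad
\int_a^\infty p\asymp\frac{\sqrt E}{\omega}J_2,\qquad
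I\asymp\frac{J_1}{\omega},
\]
where
\[
J_1\coloneqq\int_0^1\frac{dx}{\sqrt\delta+x}=\log(1+\delta^{-1/2}),\qquad
J_2\coloneqq\int_0^\infty\frac{dx}{\sqrt\delta+x+x^2}.
\]
Corollary~\ref{cor:symmetric} and Theorem~\ref{thm:quantum} give
\[
T_c\asymp\lambda_ca^2(1+\sqrt\delta)(J_1+J_2)+\frac{\sqrt E}{\omega}\bigl(J_1+\ind{u_0=-1}J_2\bigr),\qquad
T_q\lesssim\frac{\lambda_qJ_1^2}{\omega^2}.
\]
If $\delta\lesssim1$, splitting $J_2$ at $x=1$ shows that $J_1\asymp J_2\asymp\Lambda$. If $\delta\gtrsim1$, then $J_1\asymp\delta^{-1/2}$ and $J_2\asymp\int_0^\infty dx/(\sqrt\delta+x^2)\asymp\delta^{-1/4}$. Substituting these values proves both cases.
\end{proof}

\end{document}
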